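\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{asmp}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{conj}{Conjecture}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Lop}{\mathcal{L}}

\title{Finding Mixed Nash Equilibria at a Polynomial Rate\\ via Annealed Tsallis Regularization in Wasserstein Descent--Ascent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wasserstein gradient descent--ascent searches for a mixed Nash equilibrium of a continuous zero-sum game by moving equally weighted particles. With entropic regularization, the known guarantees for general payoffs need separated time scales or averaged gradients, and they give only logarithmic decay of the duality gap. We regularize with the Tsallis entropy of index $d/(d+2)$ and lower its coefficient by a feedback rule. For every smooth game on the $d$-dimensional torus, the resulting mean-field flow, in which both players move at the same speed, has last-iterate gap $O(t^{-4/(5d+8)})$. If best responses to equilibria are nondegenerate, the same flow has gap $O(t^{-1/2}\log^{5/4}t)$ in every dimension. With Shannon entropy, no nonincreasing temperature achieves $o(1/\log t)$ on all such games.
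\end{abstract}

\section{Introduction}

Adversarial training and generative adversarial networks lead to problems $\min_x\max_y f(x,y)$ in which $f$ is neither convex in $x$ nor concave in $y$. A pure equilibrium need not exist, but on compact strategy spaces a mixed one does. A standard way to look for it is to represent each mixed strategy by a cloud of particles and to run noisy gradient descent--ascent on the particles \cite{hsieh,domingo}. In the many-particle limit this is the Wasserstein gradient descent--ascent flow of the game regularized by Shannon entropy, and the noise level is the regularization coefficient.

This flow has two difficulties. The first is cycling. Wang and Chizat \cite{wc24} asked whether it converges when both players move at the same speed, and Mourrat and Pillaud-Vivien \cite{mpv} showed that at a fixed low temperature it may not. Global guarantees for general payoffs have been obtained by making one player much faster than the other \cite{maying,lu} or by averaging past gradients \cite{kim,lumon}.

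The second difficulty is speed. To solve the original game, the temperature has to tend to zero. Lu \cite[Question 2]{lu} asked whether the annealed flow reaches an equilibrium. He proved a gap of $O(\log\log t/\log t)$ when the ratio of the two speeds tends to zero or to infinity. The rate is logarithmic because a particle at temperature $\tau$ needs time $e^{\Theta(1/\tau)}$ to cross a barrier of the payoff.

Can a descent--ascent flow that only transports mass, keeps no past gradients, and gives both players the same speed reach a mixed equilibrium at a polynomial rate? We show that it can, once the regularizer is changed. Our contributions are the following.
\begin{itemize}
\item We introduce a flow regularized by the Tsallis entropy of index $d/(d+2)$, together with a feedback rule for reducing the coefficient. On every smooth zero-sum game on tori, its last iterate has gap $O(t^{-4/(5d+8)})$.
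\item On games with nondegenerate best responses, which we call regular, the same algorithm has gap $O(t^{-1/2}\log^{5/4}t)$. The exponent does not depend on the dimension, and the algorithm does not need to know whether the game is regular. Both bounds also hold for multiplayer pairwise zero-sum games and for convex quadratic mean-field minimization.
\item We show that Shannon entropy cannot give such rates. There is a regular game on which every nonincreasing temperature fails to give gap $o(1/\log t)$.
\end{itemize}
Table~\ref{tab} compares the guarantees. All of them concern the mean-field equation in continuous time.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|c|c|}
\hline
Result & Entropy & Speeds & Gradients & Gap at time $t$\\
\hline
Lu \cite{lu} & Shannon & ratio $\to0$ or $\infty$ & current & $O(\log\log t/\log t)$\\
Lu and Monmarch\'e \cite{lumon} & Shannon & equal & averaged & $\to0$ under slow cooling\\
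Proposition~\ref{prop:shannon} & Shannon & any ratio & current & not $o(1/\log t)$\\
\hline
Theorem~\ref{thm:rate}, all games & Tsallis & equal & current & $O(t^{-4/(5d+8)})$\\
Theorem~\ref{thm:rate}, regular games & Tsallis & equal & current & $O(t^{-1/2}\log^{5/4}t)$\\
\hline
\end{tabular}
\caption{Transport dynamics for smooth nonconvex--nonconcave games. The gap is measured in the unregularized game. Hidden constants depend on the game and on $d$.}
\label{tab}
\end{table}

\subsection{Related Work}

Domingo-Enrich et al.\ \cite{domingo} studied the entropic flow and identified its only possible limit. Ma and Ying \cite{maying} proved convergence when one player is infinitely fast, and Lu \cite{lu} and An and Lu \cite{anlu} treated finite ratios of speeds. At equal speeds, global convergence is known at high temperature and for strongly convex--concave payoffs \cite{cai}. For general payoffs, local convergence at a fixed temperature was proved by Seo et al.\ \cite{seo} and by Wang and Chizat \cite{wc26}; see also An and Wang \cite{anwang}. The analysis in \cite{wc26} uses a weighted $H^{-1}$ norm in which the coupling between the players has a favorable sign. We use the same mechanism, applied to the velocity of the flow.

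Methods that reweight mass, such as mirror descent on measures and Fisher--Rao flows, do not have to cross barriers and have fast mean-field rates \cite{hsieh,lascu}. Methods that combine reweighting with transport have guarantees for time averages \cite{domingo} and local guarantees near a nondegenerate equilibrium \cite{wc22}. Our question concerns transport alone.

Tsallis entropy \cite{tsallis} has a long history in simulated annealing \cite{ts96}, and its Wasserstein gradient flow is a nonlinear diffusion \cite{otto}. The work closest to ours in this direction is by Bolte, Miclo and Villeneuve \cite{bmv}. They proposed fast diffusion with a polynomial schedule for minimizing a single function. They proved convergence in dimension one through a functional inequality, and conjectured that inequality in higher dimension. The idea of annealing with density-dependent noise is theirs. We use a different regularizer and follow the equilibrium from a hot start, so we neither need nor prove their inequality. Engquist, Ren and Yang \cite{ery} obtained algebraic rates in global minimization with noise that depends on the objective value.

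Following the solutions of a monotone problem while its regularization vanishes is a classical device; see for example \cite{cps}. Our pointwise estimates use Bernstein's maximum-principle technique \cite{lsu,lieberman}.

\section{Preliminaries and Notation}

\paragraph{Games.}
There are $n$ players. Each chooses a probability measure $\rho_i$ on the torus $\T^d=\R^d/\mathbb Z^d$, and we identify a measure with its density when it has one. Given $C^\infty$ kernels $f_{ij}:\T^d\times\T^d\to\R$, the loss of the pure strategy $x$ for player $i$ is
\[
(K\rho)_i(x)=\sum_{j=1}^n\int f_{ij}(x,y)\,d\rho_j(y).
\]
The main case is the two-player zero-sum game with payoff $f$. There $f_{12}(x,y)=f(x,y)$, $f_{21}(y,x)=-f(x,y)$ and $f_{11}=f_{22}=0$. We let $L$ bound all partial derivatives of the kernels of order at most three.

\paragraph{Gap.}
The gap of a profile $\rho=(\rho_1,\dots,\rho_n)$ is
\[
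\Gap(\rho)=\sum_{i=1}^n\Big(\int (K\rho)_i\,d\rho_i-\min_x (K\rho)_i(x)\Big).
\]
It is nonnegative and weakly continuous, and its zeros are the mixed Nash equilibria. In a two-player zero-sum game it equals the duality gap $\max_y\int f(x,y)\,d\rho_1(x)-\min_x\int f(x,y)\,d\rho_2(y)$.

\paragraph{Tsallis regularization.}
Throughout the paper, $k=d/2+1$. For a coefficient $\lambda\in(0,1]$ we use the convex regularizer
\[
R_\lambda(\rho_i)=-\frac{k}{k-1}\,\lambda^{1/k}\int\rho_i^{\,1-1/k}\,dx .
\]
Up to an additive constant, this is a negative multiple of the Tsallis entropy of index $1-1/k=d/(d+2)$. Its first variation is $-w_i$, and we write $W$ for the total mean of the $w_i$:
\begin{equation}\label{eq:w}
w_i=(\lambda/\rho_i)^{1/k},\qquad W=\sum_{i=1}^n\int w_i\,d\rho_i\le n\lambda^{1/k}.
\end{equation}
The inequality is Jensen's.

\paragraph{Regularized flow.}
Let $a_t\in[0,1]$ be a weight on the payoff. Each player follows the Wasserstein gradient of its own regularized loss:
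\begin{equation}\label{eq:flow}
\partial_t\rho_i=\nabla\cdot(\rho_i\nabla u_i),\qquad u_i=V_i-w_i,\qquad V_i=a_t(K\rho)_i .
\end{equation}
Equivalently, $\partial_t\rho_i=\nabla\cdot(\rho_i\nabla V_i)+\frac2d\Delta(w_i\rho_i)$. This is the Fokker--Planck equation of
\[
dX_t=-\nabla V_i(X_t)\,dt+\sqrt{4w_i(X_t)/d}\;dB_t .
\]
Thus the particles run noisy gradient descent--ascent at the local temperature $2w_i/d$, which is higher where the cloud is sparse.

\paragraph{Conventions.}
We write $|x-y|$ for the distance on the torus, $|\cdot|$ for the Euclidean norm of a tensor, and $\osc u=\max u-\min u$. A dot denotes a time derivative. The positive constants $c$ and $C$ may change from line to line. They depend only on $(n,d,L)$, except in statements about regular games and in Appendix~\ref{app:B}, where they may depend on the instance.

\section{Methodology}\label{sec:method}

\begin{algorithm}[ht]
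\caption{Annealed Tsallis Descent--Ascent}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} a cooling parameter $\gamma\in(0,1]$.
\STATE Start every player from the uniform distribution and run the flow \eqref{eq:flow}.
\STATE {\bfseries Warm-up}, for $0\le t\le1/\gamma$: set $\lambda_t=1$ and $a_t=\gamma t$.
\STATE {\bfseries Reduction}, for $t\ge1/\gamma$: set $a_t=1$ and $\dot\lambda_t=-\gamma\,\lambda_t^{7/2}\,W_t^{-1/2}$.
\STATE {\bfseries Return:} the current profile $\rho_t$.
\end{algorithmic}
\end{algorithm}

When $a=0$, the uniform profile is stationary. Algorithm~\ref{alg} first switches the payoff on slowly and then lowers $\lambda$, so that the flow stays nearly stationary at all times. The rule for $\lambda$ uses one observed number, $W_t$, which is proportional to the mean temperature. It cools faster when this number is small.

\begin{prop}\label{prop:exist}
From any smooth positive initial densities, the equations of Algorithm~\ref{alg} have a global solution with $\rho_i>0$ and $\lambda_t>0$ that is smooth on each of the two closed phases. The same holds if $\lambda_t\in(0,1]$ is a prescribed smooth function in the second phase.
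\end{prop}

The results below apply to every such solution.

\subsection{Convergence Analysis}

\begin{asmp}[Monotonicity]\label{ass}
For all signed measures $\xi_1,\dots,\xi_n$ of total mass zero,
\[
\sum_{i,j}\iint f_{ij}(x,y)\,d\xi_i(x)\,d\xi_j(y)\ge0 .
\]
\end{asmp}

Every two-player zero-sum game satisfies Assumption~\ref{ass} with equality, whatever its payoff $f$.

\begin{defn}
A game is \emph{regular} if, for every equilibrium $\rho^*$ and every player $i$, the Hessian of $(K\rho^*)_i$ is positive definite at each global minimizer of $(K\rho^*)_i$.
\end{defn}

Regularity does not require a unique equilibrium, and it puts no condition on other critical points. It is implied by the uniqueness and nondegeneracy assumptions used for local convergence in \cite{wc22}.

\begin{defn}
A solution of \eqref{eq:flow} is \emph{$\gamma$-admissible} if it has the positivity and smoothness stated in Proposition~\ref{prop:exist}, follows the warm-up of Algorithm~\ref{alg}, and for $t\ge1/\gamma$ satisfies $a_t=1$ and
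\begin{equation}\label{eq:adm}
0\le\sigma_t:=-\dot\lambda_t/\lambda_t\le\gamma\,\lambda_t^{5/2}\,W_t^{-1/2}.
\end{equation}
\end{defn}

Our first theorem says that the gap of an admissible solution is controlled by its current regularization.

\begin{thm}\label{thm:track}
Let Assumption~\ref{ass} hold. There are $\gamma_0,\delta_0>0$, depending only on $(n,d,L)$, with the following property. For $\gamma\le\gamma_0$, every $\gamma$-admissible solution with $\max_i\|\rho_{i,0}-1\|_{C^2}\le\delta_0$ satisfies, for all $t\ge1/\gamma$,
\[
c\lambda_t\le w_{i,t}\le C,\qquad \Gap(\rho_t)\le CW_t\le Cn\,\lambda_t^{2/(d+2)} .
\]
If the game is regular, then also $W_t\le C\lambda_t\log(e/\lambda_t)$.
\end{thm}

Algorithm~\ref{alg} cools at the largest speed allowed by \eqref{eq:adm}. This gives our main result.

\begin{thm}\label{thm:rate}
Let Assumption~\ref{ass} hold and let $\gamma\le\gamma_0$. For all $t\ge1/\gamma$, Algorithm~\ref{alg} satisfies
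\[
\Gap(\rho_t)\le C(\gamma t)^{-4/(5d+8)} .
\]
In particular, every weak limit point of $\rho_t$ is a mixed Nash equilibrium. If the game is regular, then
\[
\Gap(\rho_t)\le C\,\frac{\log^{5/4}(e\gamma t)}{\sqrt{\gamma t}} .
\]
\end{thm}

A schedule fixed in advance gives slightly smaller exponents, and the players then need not share $W_t$.

\begin{cor}\label{cor:open}
In the setting of Theorem~\ref{thm:rate}, replace the feedback rule by $\lambda_t=(1+(\gamma t-1)/\sqrt n)^{-2/5}$. Then $\Gap(\rho_t)\le C(\gamma t)^{-4/(5d+10)}$ for $t\ge1/\gamma$. On regular games, $\Gap(\rho_t)\le C(\gamma t)^{-2/5}\log(e\gamma t)$.
\end{cor}

\begin{rem}[Choice of the index]
A stationary density has the form $\rho=\lambda w^{-k}$ with $w=V-\mathrm{const}>0$. Since $V$ has bounded Hessian, $w$ is comparable to $w(x)$ on a ball of radius about $\sqrt{w(x)}$ around $x$. That ball has mass about $\lambda w^{d/2-k}$, which equals $\lambda/w$ for our $k$. The dimension has disappeared from the exponent. This leads to $w\ge c\lambda$ and to a spectral gap of at least $c\lambda$, however many wells $V$ has. The proof then bounds the kinetic energy of the flow, using monotonicity, and controls the nonlinear error term by a maximum principle.
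\end{rem}

\begin{rem}[Time scale and constants]
The rates do not come from a change of clock. The drift of a particle is the plain payoff gradient, the local temperature stays bounded, and the mean temperature tends to zero. The constants produced by our proof grow at least exponentially with $d$.
\end{rem}

\begin{rem}[Other initial conditions]
From any smooth positive densities, one can first run \eqref{eq:flow} with $a=0$ and $\lambda=1$. This equation preserves the upper and lower bounds on each density and contracts $\|\rho_i-1\|_{L^2}$ exponentially. By parabolic regularity and interpolation, $\|\rho_i-1\|_{C^2}\le\delta_0$ after a finite time, and the results apply from then on.
\end{rem}

\subsection{Examples}

\subsubsection{Zero-Sum Games}

Theorem~\ref{thm:rate} applies to every smooth two-player payoff. For a regular game with no pure equilibrium, take $d=1$ and
\[
f(x,y)=-\cos4\pi x+\cos4\pi y+\cos2\pi x\,\cos2\pi y .
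\]
The profile $\rho_1=\rho_2=\frac12(\delta_0+\delta_{1/2})$ is an equilibrium, since both loss functions then equal $-\cos4\pi(\cdot)$ up to a constant. Equilibria of a zero-sum game are interchangeable, so every equilibrium is supported on $\{0,1/2\}$. On that set the game is matching pennies. Hence the equilibrium is unique and the game is regular.

The theorem also applies to $n$-player games with $f_{ij}(x,y)=-f_{ji}(y,x)$, for which Lu and Monmarch\'e \cite{lumon} use averaged gradients. The players may have different dimensions $d_i$. In that case player $i$ uses $k_i=d_i/2+1$, the lemmas of Appendix~\ref{app:A} apply to each player separately, and the rates hold with $d=\max_id_i$.

\subsubsection{Mean-Field Minimization}

Let $n=1$ and $F(\rho)=\int U\,d\rho+\frac12\iint g\,d\rho\,d\rho$, where $U$ and $g$ are smooth and $g$ is symmetric and positive semidefinite. This includes the squared loss of a smooth two-layer mean-field network with parameters on a torus. The kernel $f_{11}(x,y)=U(x)+g(x,y)$ satisfies Assumption~\ref{ass}, and convexity gives $F(\rho)-\min F\le\Gap(\rho)$. Theorem~\ref{thm:rate} therefore gives a polynomial rate for $F$. The known rate for annealed mean-field Langevin dynamics is $O(\log\log t/\log t)$ \cite{chizat}.

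The case $g=0$ is global minimization of $U$. If its global minimizers are nondegenerate, we obtain $\int U\,d\rho_t-\min U=O(t^{-1/2}\log^{5/4}t)$ in any dimension.

\section{Discussion of Shannon Entropy and the Limits of Cooling}\label{sec:disc}

With Shannon entropy at temperature $\tau_t$, the minimizing player follows
\begin{equation}\label{eq:shannon}
\partial_t\rho_1=\nabla\cdot\big(\rho_1\nabla(K\rho)_1\big)+\tau_t\Delta\rho_1 .
\end{equation}
The next proposition shows that no cooling schedule makes this flow competitive with Theorem~\ref{thm:rate}. Slow cooling leaves a large bias, and fast cooling leaves mass in the wrong well. The second effect is the classical obstruction in simulated annealing \cite{hks}. We include a proof for completeness.

\begin{prop}\label{prop:shannon}
There is a regular two-player zero-sum game with $d=1$ that has the following property. Let $\rho_1$ solve \eqref{eq:shannon} from any initial law, with any positive nonincreasing $C^1$ temperature $\tau_t$. Then, however $\rho_2$ evolves,
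\[
\limsup_{t\to\infty}\;(\log t)\Gap(\rho_t)>0 .
\]
\end{prop}

We do not know whether the exponents in Theorem~\ref{thm:rate} are optimal. The following heuristic suggests that $1/2$ is the limit for our regularizer. Near an equilibrium with several atoms, the wells exchange mass at a rate of order $\lambda$. In a zero-sum game this exchange is a rotation, and it is damped only at a rate of order $\lambda^2$. Oscillations should therefore persist unless $\int\lambda_t^2\,dt=\infty$.

\begin{conj}
There is a regular zero-sum game such that, for every $\alpha>1/2$, no nonincreasing schedule $\lambda_t$ makes \eqref{eq:flow} achieve $\Gap(\rho_t)=O(t^{-\alpha})$ from a nonempty $C^2$-open set of initial densities.
\end{conj}

\section{Conclusion}

Wasserstein descent--ascent with equal speeds and current gradients reaches mixed equilibria of every smooth zero-sum game on tori at a polynomial rate, when it is annealed with the Tsallis entropy of index $d/(d+2)$. On regular games the rate is $t^{-1/2}$ up to logarithms, in any dimension. A particle implementation would have to estimate each player's own density. We have not bounded the resulting error or the error of time discretization, and both remain open.

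\appendix
\begin{center}{\Large\bf Appendix}\end{center}

\section{Proof of Section~\ref{sec:method}}\label{app:A}

\subsection{Proof of Theorem~\ref{thm:track}}

We drop the index $i$ when a statement concerns one player. We measure the distance from stationarity by
\[
I=\sum_{i}\int|\nabla u_i|^2\,d\rho_i,\qquad p=\frac{|\nabla u|}{\sqrt w},\qquad H=|\nabla^2u| .
\]
Along an admissible solution, $\lambda\le1$, $\sigma=0$ during the warm-up, and $\dot a=0$ unless $\lambda=1$. The spatial derivatives of $V$ up to order three are bounded by $C$.

\subsubsection{Geometry of nearly stationary densities}

\begin{lem}\label{lem:geom}
Suppose that $p\le1$ on $\T^d$. Then $|\nabla w|\le C\sqrt w$ and $c\lambda\le w\le C$. Moreover, there is a constant $\theta_0>0$ such that
\begin{equation}\label{eq:ball}
\rho\big(B(x,\theta\sqrt{w(x)})\big)\ge c\,\theta^d\,\frac{\lambda}{w(x)}\qquad\text{for all }x\in\T^d\text{ and }0<\theta\le\theta_0 .
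\end{equation}
\end{lem}

\begin{proof}
Let $M\ge1$ bound $|\nabla^2V|$. We first show that $|\nabla V|\le4\sqrt{Mw}$. Suppose instead that $g:=|\nabla V(x)|>4\sqrt{Mw(x)}$ at some point $x$. Put $x_s=x-s\nabla V(x)/g$ for $0\le s\le g/(2M)$. Since $w=V-u$ and $|\nabla u|\le\sqrt w$,
\[
\frac{d}{ds}w(x_s)\le-\frac g2+\sqrt{w(x_s)} .
\]
The right side is less than $-g/4$ as long as $w(x_s)\le w(x)$, and hence on the whole interval. At the endpoint we get $w\le w(x)-g^2/(8M)<0$, a contradiction.

It follows that $|\nabla w|\le5\sqrt{Mw}$, so $\sqrt w$ is $\Lambda$-Lipschitz with $\Lambda=\frac52\sqrt M$. Since $\max\rho\ge1$, we have $\min w\le\lambda^{1/k}\le1$. Therefore $w\le C$.

Choose $\theta_0$ so that $\theta_0\Lambda\le1$ and $\theta_0\sqrt w\le1/2$ everywhere. The ball in \eqref{eq:ball} then has volume $c\,\theta^dw(x)^{d/2}$. On it, $w\le4w(x)$, so $\rho\ge\lambda(4w(x))^{-k}$. Because $k-d/2=1$, this proves \eqref{eq:ball}. The ball has mass at most one, so taking $\theta=\theta_0$ gives $w\ge c\lambda$.
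\end{proof}

\begin{lem}[Poincar\'e inequality]\label{lem:poincare}
Suppose that $p\le1$ on $\T^d$. For every smooth $\varphi$, with $\bar\varphi=\int\varphi\,dx$,
\[
\int(\varphi-\bar\varphi)^2\,d\rho\le\frac C\lambda\int|\nabla\varphi|^2\,d\rho .
\]
\end{lem}

\begin{proof}
The potential estimate of \cite[Lemma 7.16]{gt}, applied on the unit cube centered at $x$, states that
\[
|\varphi(x)-\bar\varphi|\le C\int|\nabla\varphi(y)|\,|x-y|^{1-d}\,dy .
\]
The kernel $|x-y|^{1-d}$ is integrable. By the Cauchy--Schwarz inequality and Fubini's theorem,
\[
\int(\varphi-\bar\varphi)^2\,d\rho\le C\int|\nabla\varphi(y)|^2\left(\int\frac{\rho(x)}{\rho(y)}\,|x-y|^{1-d}\,dx\right)\rho(y)\,dy .
\]
Since $\sqrt w$ is Lipschitz and $2k=d+2$, we have $w(y)^k\le C\big(w(x)^k+|x-y|^{d+2}\big)$. Multiplying by $\rho(x)/\lambda$ gives
\[
\frac{\rho(x)}{\rho(y)}\le C\Big(1+\frac{\rho(x)}{\lambda}\,|x-y|^{d+2}\Big).
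\]
The inner integral is therefore at most $C+C\lambda^{-1}\int|x-y|^3\,d\rho(x)\le C/\lambda$.
\end{proof}

\subsubsection{Pointwise estimate}

Set $A=\dot\rho/\rho$. From \eqref{eq:w} and \eqref{eq:flow},
\begin{equation}\label{eq:basic}
A=\Delta u-\frac kw\,\nabla w\cdot\nabla u,\qquad \dot w=-\frac wk(A+\sigma),\qquad \dot u=\dot V+\frac wk(A+\sigma).
\end{equation}

\begin{lem}\label{lem:bernstein}
There is a constant $B\ge1$ with the following property. Let $\zeta_i=H_i^2+Bp_i^2$ and $Z=\max_{i,x}\zeta_i(x)$. Suppose that at some time $Z\le1$, and that the maximum is attained at $(i,x_0)$. Then at that time
\[
\partial_t\zeta_i(x_0)\le-\frac Z2+C\Big(\frac I\lambda+\sigma^2+\dot a^2\Big).
\]
\end{lem}

\begin{proof}
Write $E=(I/\lambda+\sigma^2+\dot a^2)^{1/2}$ and $T=\sqrt w\,|\nabla^3u|$. Until we choose $B$ we use only $p\le1$ and $H\le1$, so the constants do not depend on $B$. Lemma~\ref{lem:geom} and the identity $w=V-u$ give
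\begin{equation}\label{eq:wbounds}
c\lambda\le w\le C,\qquad|\nabla w|\le C\sqrt w,\qquad|\nabla^2w|\le C,\qquad|\nabla^3w|\,|\nabla u|\le C(p+T).
\end{equation}
Let $\Lop=\partial_t-\frac wk\Delta$ and $S=\dot V+\sigma w/k$. By \eqref{eq:basic},
\begin{equation}\label{eq:Lu}
\Lop u=-\nabla w\cdot\nabla u+S,\qquad \Lop w=-\frac wk(\Delta V+\sigma)+\nabla w\cdot\nabla u .
\end{equation}
We will use the product rule $\Lop(gh)=g\Lop h+h\Lop g-\frac{2w}k\nabla g\cdot\nabla h$.

\emph{Step 1: the source term.} Integration by parts gives
\[
\dot V_i(x)=\dot a\,(K\rho)_i(x)-a\sum_j\int\nabla_yf_{ij}(x,y)\cdot\nabla u_j(y)\,d\rho_j(y).
\]
Hence $|\nabla\dot V|+|\nabla^2\dot V|\le C(\dot a+\sqrt I)\le C\sqrt\lambda\,E$, where we used that $\dot a=0$ unless $\lambda=1$. Together with \eqref{eq:wbounds}, this yields
\[
|\nabla S|\le C\sqrt w\,E,\qquad|\nabla^2S|\le CE .
\]

\emph{Step 2: the gradient.} Differentiating the first equation in \eqref{eq:Lu},
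\[
\Lop\,\partial_ju=\frac{\partial_jw}{k}\,\Delta u-\nabla\partial_jw\cdot\nabla u-\nabla w\cdot\nabla\partial_ju+\partial_jS .
\]
Thus $|\Lop\nabla u|\le C\sqrt w\,(H+p+E)$. We also have $|\nabla w^{-1/2}|\le C/w$, and the second equation in \eqref{eq:Lu} gives
\[
|\Lop w^{-1/2}|=\Big|\frac12w^{-3/2}\Lop w+\frac{3}{4k}w^{-3/2}|\nabla w|^2\Big|\le C(1+\sigma)\,w^{-1/2}.
\]
Let $v=w^{-1/2}\nabla u$, so that $|v|=p$. By the product rule and $\sigma p\le E$, we get $|\Lop v|\le C(H+p+E)$. Moreover $H\le\sqrt w\,|\nabla v|+Cp$, so $w|\nabla v|^2\ge H^2/2-Cp^2$. Young's inequality now gives
\begin{equation}\label{eq:Lp}
\Lop p^2=2v\cdot\Lop v-\frac{2w}{k}|\nabla v|^2\le-\frac{H^2}{2k}+C_1(p^2+E^2).
\end{equation}

\emph{Step 3: the Hessian.} Differentiating once more,
\begin{align*}
\Lop\,\partial_{jl}u={}&\frac1k\big(\partial_{jl}w\,\Delta u+\partial_jw\,\Delta\partial_lu+\partial_lw\,\Delta\partial_ju\big)-\nabla\partial_{jl}w\cdot\nabla u\\
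&-\nabla\partial_jw\cdot\nabla\partial_lu-\nabla\partial_lw\cdot\nabla\partial_ju-\nabla w\cdot\nabla\partial_{jl}u+\partial_{jl}S .
\end{align*}
By \eqref{eq:wbounds} and Step 1, $|\Lop\nabla^2u|\le C(T+H+p+E)$. Therefore
\begin{equation}\label{eq:LH}
\Lop H^2\le CH(T+H+p+E)-\frac2kT^2\le C_2(H^2+p^2+E^2).
\end{equation}

\emph{Step 4: the maximum point.} Choose $B=2k(C_2+1)$. Adding $B$ times \eqref{eq:Lp} to \eqref{eq:LH} gives $\Lop\zeta\le-\zeta+C_3(p^2+E^2)$. Since $\Delta\zeta(x_0)\le0$,
\[
\partial_t\zeta(x_0)\le-Z+C_3\,p(x_0)^2+C_3E^2 .
\]
If $C_3\,p(x_0)^2\le Z/2$, the lemma follows.

Otherwise $|\nabla u(x_0)|>\sqrt{Zw(x_0)/(2C_3)}$. Let $\theta=\min\{\theta_0,(8C_3)^{-1/2}\}$. Because $|\nabla^2u|\le\sqrt Z$ everywhere, we have $|\nabla u|\ge|\nabla u(x_0)|/2$ on the ball $B(x_0,\theta\sqrt{w(x_0)})$. By \eqref{eq:ball},
\[
I\ge\frac{p(x_0)^2\,w(x_0)}{4}\cdot\frac{c\lambda}{w(x_0)} .
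\]
So $p(x_0)^2\le CI/\lambda\le CE^2$, and the lemma follows in this case too.
\end{proof}

\subsubsection{Energy estimate}

\begin{lem}\label{lem:energy}
Let Assumption~\ref{ass} hold. Whenever $Z\le1$,
\[
\dot I\le-c\lambda^2I+C\big(ZI+\sigma^2W+\dot a\sqrt I\big).
\]
\end{lem}

\begin{proof}
Let $D=\sum_i\int w_iA_i^2\,d\rho_i$. Integrating by parts and using \eqref{eq:basic},
\begin{align*}
\dot I&=\sum_i\int|\nabla u_i|^2\dot\rho_i\,dx-2\sum_i\int\dot u_i\,\dot\rho_i\,dx\\
&=-\frac2kD+\sum_i\int|\nabla u_i|^2A_i\,d\rho_i-\frac{2\sigma}k\sum_i\int w_iA_i\,d\rho_i-2\sum_i\int\dot V_i\,\dot\rho_i\,dx .
\end{align*}
Since $|\nabla u_i|^2\le Zw_i$, the second term is at most $\sqrt{DZI}\le\frac{D}{2k}+\frac k2ZI$. The third term is at most $\frac{2\sigma}k\sqrt{WD}\le\frac{D}{2k}+\frac2k\sigma^2W$. For the last term, each $\dot\rho_i$ has total mass zero, so Assumption~\ref{ass} gives
\[
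\sum_i\int\dot V_i\,\dot\rho_i\,dx=a\sum_{i,j}\iint f_{ij}(x,y)\,\dot\rho_i(x)\,\dot\rho_j(y)\,dx\,dy-\dot a\sum_i\int\nabla(K\rho)_i\cdot\nabla u_i\,d\rho_i\ge-C\dot a\sqrt I .
\]
Hence $\dot I\le-D/k+C(ZI+\sigma^2W+\dot a\sqrt I)$.

It remains to show that $D\ge c\lambda^2I$. For each player, Lemma~\ref{lem:poincare} gives
\[
\int|\nabla u|^2\,d\rho=-\int(u-\bar u)A\,d\rho\le\Big(\frac C\lambda\int|\nabla u|^2\,d\rho\Big)^{1/2}\Big(\int A^2\,d\rho\Big)^{1/2}.
\]
So $\int A^2\,d\rho\ge c\lambda\int|\nabla u|^2\,d\rho$. The bound $w\ge c\lambda$ finishes the proof.
\end{proof}

\subsubsection{An invariant region}

\begin{lem}\label{lem:invariant}
Let Assumption~\ref{ass} hold. There are $\gamma_0,\delta_0>0$, depending only on $(n,d,L)$, such that every solution as in Theorem~\ref{thm:track} satisfies $Z_t\le\lambda_t^2$ for all $t\ge0$.
\end{lem}

\begin{proof}
Let $c_*$ be the constant $c$ of Lemma~\ref{lem:energy}, and let $C_*$ be the larger of the constants $C$ in Lemmas~\ref{lem:bernstein} and~\ref{lem:energy}. Put
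\[
\kappa_1=\min\Big\{1,\frac{c_*}{2C_*}\Big\},\qquad\kappa_2=\frac{\kappa_1}{4C_*} .
\]
We show that, for all $t$,
\begin{equation}\label{eq:region}
Z<\kappa_1\lambda^2\qquad\text{and}\qquad I<\kappa_2\lambda^3 .
\end{equation}
At $t=0$ we have $\lambda=1$ and $u_i=-\rho_i^{-1/k}$, so \eqref{eq:region} holds if $\delta_0$ is small enough.

The quantities $Z$, $I$ and $\lambda$ are continuous. Suppose that \eqref{eq:region} first fails at $t_1>0$. At that time both inequalities hold weakly, so the preceding lemmas apply. We take all time derivatives at $t_1$ from the left. Lemma~\ref{lem:geom} gives $W\ge c\lambda$. By \eqref{eq:adm}, and because $\dot a=0$ unless $\lambda=1$,
\[
\sigma^2W\le\gamma^2\lambda^5,\qquad\sigma\le C\gamma\lambda^2,\qquad\dot a\le\gamma\lambda^{7/2}.
\]

Suppose first that $I=\kappa_2\lambda^3$ at $t_1$. Then Lemma~\ref{lem:energy} gives
\[
0\le\frac d{dt}\big(I-\kappa_2\lambda^3\big)=\dot I+3\kappa_2\sigma\lambda^3\le\Big(-\frac{c_*\kappa_2}{2}+C\gamma\Big)\lambda^5 .
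\]
Suppose instead that $Z=\kappa_1\lambda^2$ at $t_1$, attained at $(i,x_0)$. Then Lemma~\ref{lem:bernstein} gives
\[
0\le\partial_t\big(\zeta_i(x_0)-\kappa_1\lambda^2\big)\le\Big(-\frac{\kappa_1}2+C_*\kappa_2+C\gamma\Big)\lambda^2=\Big(-\frac{\kappa_1}4+C\gamma\Big)\lambda^2 .
\]
If $\gamma_0$ is small enough, both right sides are negative. This is a contradiction.
\end{proof}

\subsubsection{From near stationarity to the gap}

\begin{lem}\label{lem:volume}
For a regular game there are $\eta,C>0$ such that, if $\Gap(\rho)\le\eta$, then each $V=(K\rho)_i$ satisfies
\[
\operatorname{vol}\{V\le\min V+r\}\le Cr^{d/2}\qquad\text{for all }r>0 .
\]
\end{lem}

\begin{proof}
We claim that there is $\eta>0$ such that $\Gap(\rho)\le\eta$ and $V(x)\le\min V+\eta$ imply $\nabla^2V(x)\succeq\eta\,\mathrm{Id}$. Suppose not, and take a counterexample $(\rho^j,i_j,x_j)$ for each $\eta=1/j$. Along a subsequence, $i_j=i$ is constant, $x_j\to x^*$, and $\rho^j\to\rho^*$ weakly. Then $K\rho^j\to K\rho^*$ in $C^2$. So $\rho^*$ is an equilibrium, and $x^*$ is a global minimizer of $(K\rho^*)_i$ at which the Hessian is not positive definite. This contradicts regularity.

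Since $\nabla^3V$ is bounded, there is $r_0\in(0,1/4)$ such that $V$ is $\eta/2$-strongly convex within distance $r_0$ of every such point $x$. Cover the torus by a fixed finite family of balls of diameter $r_0$. Let $r\le\eta$, and let $x',x''$ be points of the sublevel set that lie in the same ball. Strong convexity at their midpoint gives
\[
\min V\le\min V+r-\frac\eta{16}|x'-x''|^2 .
\]
So each ball meets the sublevel set in a set of diameter at most $4\sqrt{r/\eta}$. This proves the bound for $r\le\eta$. For $r>\eta$ it holds because the torus has volume one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:track}]
Let $t\ge1/\gamma$, so that $V_i=(K\rho)_i$. By Lemma~\ref{lem:invariant}, $p\le\lambda\le1$. Lemma~\ref{lem:geom} then gives $c\lambda\le w\le C$. Hence $|\nabla u|\le C\lambda$ and $\osc u\le C\lambda$. Since $V=w+u$ and $w>0$,
\begin{equation}\label{eq:Vw}
V(x)-\min V\le w(x)+\osc u\le Cw(x)\qquad\text{for all }x .
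\end{equation}
Integrating against $\rho_i$ and summing over the players gives $\Gap(\rho)\le CW$. The bound $W\le n\lambda^{2/(d+2)}$ is \eqref{eq:w}.

Now let the game be regular, and let $\eta$ be as in Lemma~\ref{lem:volume}. If $\Gap(\rho)>\eta$, the bound just proved forces $\lambda\ge c$, and so $W\le n\le C\lambda$. If $\Gap(\rho)\le\eta$, then \eqref{eq:Vw} and Lemma~\ref{lem:volume} give $\operatorname{vol}\{w\le r\}\le Cr^{d/2}$. Each set $\{r/2<w\le r\}$ therefore contributes at most $C$ to $\int w^{-d/2}\,dx$. Since $c\lambda\le w\le C$, the torus is covered by $C\log(e/\lambda)$ such sets. Thus, for each player,
\[
\int w\,d\rho=\lambda\int w^{-d/2}\,dx\le C\lambda\log(e/\lambda).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate} and Corollary~\ref{cor:open}}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Algorithm~\ref{alg} satisfies \eqref{eq:adm} with equality, so Theorem~\ref{thm:track} applies. By \eqref{eq:w}, $\sigma\ge c\gamma\lambda^q$ with
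\[
q=\frac52-\frac1{d+2}=\frac{5d+8}{2(d+2)} .
\]
Hence $\frac d{dt}\lambda^{-q}=q\sigma\lambda^{-q}\ge c\gamma$. Since $\lambda=1$ at $t=1/\gamma$, we get $\lambda_t^{-q}\ge c\gamma t$. Therefore
\[
\Gap(\rho_t)\le C\lambda_t^{2/(d+2)}\le C(\gamma t)^{-4/(5d+8)} .
\]
The claim about limit points follows from the weak continuity of the gap.

For a regular game, put $\ell=\log(e/\lambda)$. Then $W\le C\lambda\ell$, so $\sigma\ge c\gamma\lambda^2\ell^{-1/2}$. Since $\ell$ is nondecreasing in time,
\[
\frac d{dt}\big(\lambda^{-2}\ell^{1/2}\big)\ge2\sigma\lambda^{-2}\ell^{1/2}\ge c\gamma .
\]
Thus $\lambda\le C\ell^{1/4}(\gamma t)^{-1/2}$. If $\lambda\ge1/(\gamma t)$, then $\ell\le\log(e\gamma t)$, and the stated bound follows from $\Gap\le C\lambda\ell$. If $\lambda<1/(\gamma t)$, then $\lambda\ell\le\log(e\gamma t)/(\gamma t)$, because $\lambda\log(e/\lambda)$ is increasing on $(0,1]$. The bound holds in this case too.
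\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:open}]
The schedule has $\sigma=\frac{2\gamma}{5\sqrt n}\lambda^{5/2}$. Since $W\le n$, it satisfies \eqref{eq:adm}. Also $\lambda_t$ is within constant factors of $(\gamma t)^{-2/5}$. Both bounds now follow from Theorem~\ref{thm:track}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:exist}}

\begin{proof}
We use two standard facts about linear uniformly parabolic equations on the torus with smooth initial data \cite{lsu,lieberman}. A divergence-form equation with bounded coefficients has a unique weak solution. This solution obeys the comparison principle, and it satisfies a H\"older bound that depends only on the data and on the bounds for the coefficients. If the coefficients are H\"older continuous, the Schauder estimates hold.

It suffices to solve the system on an arbitrary interval $[s,s']$ inside one phase, from smooth densities with values in $[m_0,m_1]\subset(0,\infty)$ and from $\lambda_s\in(0,1]$. Let $M$ bound $|\Delta(K\rho)_i|$ over all profiles. Let $\mathcal K$ be the closed convex set of continuous paths $\tilde\rho$ of profiles of probability densities with
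\[
m_0e^{-M(t-s)}\le\tilde\rho_{i,t}\le m_1e^{M(t-s)} .
\]
Given $\tilde\rho\in\mathcal K$, let $\lambda$ be the prescribed schedule or, for the feedback rule, the solution of
\[
\dot\lambda=-\gamma\,\lambda^{7/2-1/(2k)}\Big(\sum_i\int\tilde\rho_i^{\,1-1/k}\,dx\Big)^{-1/2}.
\]
The exponent of $\lambda$ exceeds one. So $\lambda$ is bounded away from zero uniformly over $\mathcal K$, and it depends continuously on $\tilde\rho$. Now solve the linear equations
\[
\partial_t\rho_i=\nabla\cdot\Big(\frac1k(\lambda/\tilde\rho_i)^{1/k}\,\nabla\rho_i+a\,\rho_i\nabla(K\tilde\rho)_i\Big).
\]
They are uniformly parabolic and conserve mass. The two bounds that define $\mathcal K$ are a subsolution and a supersolution, so $\rho\in\mathcal K$.

By the H\"older bound, the map $\tilde\rho\mapsto\rho$ has a precompact image in the uniform norm. It is continuous by the energy estimate and the uniqueness of weak solutions. Schauder's fixed point theorem gives a fixed point, which is a H\"older continuous weak solution of \eqref{eq:flow}. The functions $K\rho$ are smooth in space, and both $K\rho$ and $\lambda$ are at least as regular in time as $\rho$. Repeated use of the Schauder estimates therefore shows that $\rho$ is smooth on $[s,s']\times\T^d$. Concatenating intervals gives a global solution.
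\end{proof}

\section{Proof of Section~\ref{sec:disc}}\label{app:B}

\subsection{Proof of Proposition~\ref{prop:shannon}}

\begin{proof}
Let $U\ge0$ be a smooth function on $\T^1$ with a single zero, at which $U''>0$, and with another nondegenerate local minimum $x_1$. Take $f(x,y)=U(x)-U(y)$. Both loss functions equal $U$ up to a constant, so the game is regular. The measure $\rho_{1,t}$ is the law of the solution of
\[
dX_t=-U'(X_t)\,dt+\sqrt{2\tau_t}\,dB_t ,
\]
and $\Gap(\rho_t)\ge G(t):=\mathbb E\,U(X_t)$. Suppose that $(\log t)\,G(t)\to0$.

We first show that $\tau_t\log t\to0$. We have $(U')^2\le CU$ because $U\ge0$, and $U''\ge c-CU$ by compactness. It\^o's formula gives
\[
\dot G=\mathbb E\big[-U'(X_t)^2+\tau_tU''(X_t)\big]\ge c\tau_t-C(1+\tau_0)\,G .
\]
Integrating over $[t-1,t]$ and using that $\tau$ is nonincreasing, we get $G(t)\ge c\tau_t$ for $t\ge1$. Hence $\tau_t\log t\to0$.

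Next we show that some mass stays near $x_1$ forever. Choose $h>U(x_1)$ so close to $U(x_1)$ that the component $J$ of $\{U\le h\}$ containing $x_1$ is an interval with no other critical point. Put $b=(h-U(x_1))/2$, $J_0=J\cap\{U\le h-b\}$, and
\[
\psi(t,x)=\exp\Big(\frac{U(x)-h}{2\tau_t}\Big).
\]
On $J$ we have $\partial_t\psi\le0$ and
\[
-U'\partial_x\psi+\tau_t\,\partial_x^2\psi=\psi\Big(\frac{U''}2-\frac{(U')^2}{4\tau_t}\Big).
\]
For large $t$ the right side is negative on $J\setminus J_0$, where $|U'|$ is bounded below. On $J_0$ it is at most $Ce^{-b/(2\tau_t)}\le Ct^{-2}$.

At the endpoints of $J$ we have $\psi=1$. By It\^o's formula and optional stopping, a path that lies in $J_0$ at a large time $t_1$ ever leaves $J$ with probability at most $t_1^{-2}+C/t_1\le1/2$. The diffusion is nondegenerate on $[0,t_1]$, so $\mathbb P(X_{t_1}\in J_0)>0$. Therefore, for all $t\ge t_1$,
\[
G(t)\ge\tfrac12\,U(x_1)\,\mathbb P(X_{t_1}\in J_0)>0 .
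\]
This contradicts $G(t)\to0$.
\end{proof}

\end{document}
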